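\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\makeatletter
\let\proof\relax
\let\endproof\relax
\makeatother

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{\LARGE \bf
On the Undecidability of Consensus in an Opinion--Action Coevolution Model with Bounded Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opinion--action coevolution model modifies the Hegselmann--Krause model by letting agents observe actions, which mix a private opinion, with weight $\phi$, and the average action. Song et al.\ showed that it ends in consensus or clustering if the structure of its interaction digraph stabilizes. They left open whether the structure always stabilizes and what separates the two outcomes. We prove that, in general, no algorithm can determine either from the initial data. For every rational $\phi\in(0,1)$ and every rational confidence threshold $0<\epsilon\le\phi^3(1-\phi)^2/101$, the model simulates any counter machine, although its agents are identical and their opinions are scalar. For a suitable fixed number of agents, with rational initial opinions and actions as input, consensus is therefore equivalent to the halting problem, and it remains undecidable when stabilization is guaranteed. Stabilization itself is $\Sigma^0_2$-complete. At $\phi=0$ and $\phi=1$, by contrast, consensus is decidable. These are worst-case results, based on exactly specified initial conditions in which actions differ from opinions.
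\end{abstract}

\section{Introduction} \label{sec1}

A central aim of opinion dynamics is to predict whether a population will come to agree. For the Hegselmann--Krause (HK) model \cite{hk}, in which identical agents average the opinions lying within a confidence threshold $\epsilon$ of their own, prediction is easy: $n$ agents stop moving after $O(n^3)$ steps \cite{bbcn,mt}. Other bounded-confidence models, surveyed in \cite{survey}, are less well behaved. When thresholds differ between agents, the interaction digraph may change forever \cite{how1} and opinions may oscillate \cite{et,how2}. Oscillations also occur with opinion-dependent thresholds \cite{luo}.

The opinion--action coevolution model of Song, Cvetkovic and Su \cite{scs} keeps a single fixed threshold and adds conformity. Opinions are private. Each agent displays an action that gives weight $\phi$ to its opinion and weight $1-\phi$ to the previous average action, so that $\phi=1$ is the HK model. Song, Fontan, Su, Hendrickx, Cvetkovic and Johansson \cite{src} analyzed this model under the assumption that the strongly connected components of its interaction digraph eventually stop changing. They proved that the population then either reaches consensus or approaches the convex hull of a set of stationary leaders. They left two problems open: to prove the assumption, and to locate the boundary between the two outcomes.

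In this work, we show that for general initial conditions the first problem has a negative answer and the second has no computable solution. Let $\phi\in(0,1)$ and $0<\epsilon\le\phi^3(1-\phi)^2/101$ be rational. Our contributions are the following. First, for any counter machine we construct a population and initial states $\mathbf{w}^0+\mathbf{w}^1/k$, $k=1,2,\dots$, on a single line segment, that lead to consensus exactly when the machine halts on input $k$ (Theorem~\ref{thm2}). Second, we deduce that consensus and convergence are undecidable for a suitable fixed $n$, even among trajectories that satisfy the assumption of \cite{src}. Third, we show that checking this assumption is $\Sigma^0_2$-complete, hence strictly harder than the halting problem (Corollary~\ref{cor1}). Since $\phi$ may be arbitrarily close to $1$, an arbitrarily small amount of conformity makes the HK model computationally universal.

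Encoding machines in piecewise affine maps is a classical route to undecidability \cite{kcg,bbkpt}. The closest result is due to Chazelle \cite{chazelle}, who showed that diffusive influence systems, a broad class of averaging dynamics, are Turing complete. For majority dynamics on a given directed network, convergence is PSPACE-complete \cite{clpt}. We take from this literature the use of counter machines \cite{minsky,bbkpt} and the idea of rescaling the data at every step so that an averaging system can carry them \cite{chazelle}. In those works, however, the map, the communication rule or the network is designed to fit the machine. Here all three are prescribed, and only the number of agents and their initial states can be chosen. Moreover, halting must bring every agent to agreement, including those that store the program.

Section~\ref{sec2} recalls the facts that we need from computability theory, and Section~\ref{sec3} states the model and the decision problems. Section~\ref{sec4} contains the construction and the main results. Section~\ref{sec5} closes with open questions.

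\section{Preliminaries} \label{sec2}

\textit{Notations:} A superscript $+$ on a state variable indicates its value at the next time step, and $\bar x$ is the mean of the entries of $\mathbf{x}$. For two real families with the same finite index set, we write $a\sim b$ if they are \emph{similarly ordered}, i.e., $\operatorname{sgn}(a_i-a_{i'})=\operatorname{sgn}(b_i-b_{i'})$ for all $i,i'$.

\subsection{Undecidable Sets}

A set $\mathcal{A}\subseteq\mathbb{Z}_{>0}$ is $\Sigma^0_1$ if $\mathcal{A}=\{k\mid\exists a\;\mathcal{R}(k,a)\}$, and $\Sigma^0_2$ if $\mathcal{A}=\{k\mid\exists a\,\forall b\;\mathcal{R}(k,a,b)\}$, for some decidable relation $\mathcal{R}$ on the nonnegative integers. A problem is \emph{complete} for a class if it belongs to the class and every set of the class is mapped to it by a computable many-one reduction. The halting problem is $\Sigma^0_1$-complete. There exist $\Sigma^0_2$-complete sets, and they are undecidable even with an oracle for the halting problem \cite{soare}.

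\subsection{Counter Machines}

A \emph{counter machine} has states $0,1,\dots,Q$, where $Q\ge2$, and three counters $c_1,c_2,c_3\in\mathbb{Z}_{\ge0}$. State $0$ is the \emph{halting} state and state $1$ is the \emph{marked} state. Put $\sigma_j=1$ if $c_j>0$ and $\sigma_j=0$ otherwise. An \emph{instruction} is a pair
\[
\iota=(q,\sigma)\in\{1,\dots,Q\}\times\{0,1\}^3 .
\]
In state $q\ge1$, the machine moves to a state $q'(\iota)$ and adds $e_j(\iota)\in\{-1,0,1\}$ to $c_j$, where $e_j(\iota)\ge0$ if $\sigma_j=0$. On input $k\in\mathbb{Z}_{>0}$, it starts in state $2$ with counters $(k,0,0)$.

\begin{thm}[consequence of \cite{minsky}, Chs.~11 and~14] \label{thm1}
Let $\mathcal{A}\subseteq\mathbb{Z}_{>0}$.
\begin{enumerate}
\item[(i)] If $\mathcal{A}$ is $\Sigma^0_1$, some counter machine never enters the marked state and halts exactly on the inputs $k\in\mathcal{A}$.
\item[(ii)] If $\mathcal{A}$ is $\Sigma^0_2$, some counter machine never halts and enters the marked state finitely often exactly on the inputs $k\in\mathcal{A}$.
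\end{enumerate}
\end{thm}

Indeed, Minsky showed that any algorithm can be run with finitely many registers, and that two counters simulate such a program step by step if the register contents are stored as $2^{a_1}3^{a_2}5^{a_3}\cdots$. The third counter serves to compute $2^k$ from $k$. For (ii), the algorithm takes $a=0,1,\dots$ in turn, searches for a $b$ violating $\mathcal{R}(k,a,b)$, and passes through the marked state before going to the next $a$.

\section{Problem Statement} \label{sec3}

\subsection{Model Description}

Each agent $i\in\V=\{1,\dots,n\}$, $n\ge2$, has an opinion $x_i$ and an action $y_i$, with arbitrary initial values in $[0,1]$. The model of \cite{scs,src} is
\begin{align}
\mathcal{N}_i(t)&=\{j\in\V\mid j\ne i,\ |x_i(t)-y_j(t)|\le\epsilon\}, \label{e1}\\
x_i(t+1)&=\frac{x_i(t)+\sum_{j\in\mathcal{N}_i(t)}y_j(t)}{|\mathcal{N}_i(t)|+1}, \label{e2}\\
y_i(t+1)&=\phi\,x_i(t+1)+\psi\,y_{\mathrm{avg}}(t), \label{e3}
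\end{align}
where $y_{\mathrm{avg}}$ is the mean action and, throughout the paper,
\[
\psi:=1-\phi .
\]
We say that $i$ \emph{hears} $j$ if $j\in\mathcal{N}_i(t)$. Let $\Theta(t)$ be the set of \emph{isolated} agents, i.e., those who hear nobody.

We consider three properties of a trajectory. It \emph{converges} if all opinions and actions have limits, it \emph{reaches consensus} if these limits exist and coincide, and it \emph{stabilizes} if $\Theta(t)$ is constant from some time $T$ on. For $\phi\in(0,1)$, the strongly connected components of the interaction digraph of \cite{src} are the single opinion nodes in $\Theta(t)$ and one component containing all other nodes \cite[proof of Theorem~2]{src}. Thus stabilization is exactly the assumption of \cite[Theorem~3]{src}. We ask whether these properties can be decided from rational initial data.

\subsection{Reduced State-Space Representation}

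Call $m(t)=y_{\mathrm{avg}}(t-1)$ the \emph{norm}. For $t\ge1$, the state $\mathbf{w}=(\mathbf{x},m)\in\mathbb{R}^{n+1}$ evolves by \eqref{e1}, \eqref{e2} and
\begin{equation} \label{e4}
y_j=\phi x_j+\psi m,\qquad m^+=\psi m+\phi\bar x .
\end{equation}
Conversely, every $\mathbf{w}\in[0,1]^{n+1}$ defines an initial condition $x_j(0)=x_j$, $y_j(0)=\phi x_j+\psi m$ for which \eqref{e4} holds from $t=0$. We call the result the \emph{trajectory from} $\mathbf{w}$.

Define the \emph{signal} of agent $j$ as $\phi x_j$, and the \emph{probe} of agent $i$ as $x_i-\psi m$. Then $i$ hears $j\ne i$ if and only if the signal of $j$ is within $\epsilon$ of the probe of $i$, and
\begin{equation} \label{e5}
x_i^+-\psi m=\frac{(x_i-\psi m)+\sum_{j\in\mathcal{N}_i}\phi x_j}{|\mathcal{N}_i|+1}.
\end{equation}

All updates are convex combinations. Hence the smallest entry $\ell$ of $\mathbf{w}$ is nondecreasing and the largest entry is nonincreasing. Their difference is called the \emph{spread}. The dynamics commute with translations, and with a common scaling of $\mathbf{w}$ and $\epsilon$. Until the proof of Theorem~\ref{thm2}, we therefore work on the real line with $\epsilon=1$ and a fixed rational $\phi\in(0,1)$.

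\section{Undecidability Analysis} \label{sec4}

Far from the norm, an agent can only hear agents that are farther out than itself. This allows us to arrange agents in three layers: isolated \emph{anchors} steer \emph{relays}, and relays steer \emph{processors}. The only feedback is the norm. It will perform a small oscillation, which serves as a clock, and a much smaller modulation of this oscillation will broadcast the state of the machine. The counters are stored in still smaller displacements of the processors. Finally, a large majority waits just beyond the distance from the norm at which its members would hear each other. Halting releases it, and it then absorbs the whole population.

\subsection{Building Blocks}

We first give a condition under which a majority forces consensus (Lemma~\ref{lem1}). We then show how to prescribe the response of an agent exactly (Lemma~\ref{lem2}). Only increasing responses can be prescribed, so we need a clock (Lemma~\ref{lem3}) and an execution scheme (Lemma~\ref{lem4}) that respect this constraint.

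\begin{lem} \label{lem1}
Suppose that, at some time, a set $\Hs$ of $N\ge2$ agents has a common opinion $h$, with action $y_H=\phi h+\psi m$, and that the spread is at most $D$. Put $\gamma=(n-N+1)/n$. If
\begin{equation} \label{e6}
h-1\le y_H\le \ell+1
\end{equation}
at that time and $\gamma(3+\phi\psi D)\le1$, then the trajectory reaches consensus.
\end{lem}

\begin{proof}
By symmetry, the members of $\Hs$ keep a common opinion. We claim that \eqref{e6} persists. When it holds, all opinions and actions are at least $\ell\ge y_H-1$. Hence an agent with $x_i\le y_H+1$, in particular a member of $\Hs$, hears all of $\Hs\setminus\{i\}$. The remaining terms of its average \eqref{e2} have total weight at most $\gamma$ and lie in $[y_H-1,y_H+2]$. Thus
\[
y_H-\gamma\le x_i^+\le y_H+2\gamma .
\]
An agent with $x_i>y_H+1$ has $x_i^+\ge x_i-1>y_H$. Since $m^+$ is the mean action,
\[
y_H-\gamma\le m^+\le y_H+\gamma\phi D .
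\]
It follows that $\ell^+\ge y_H-\gamma$ and $y_H^+\le y_H+2\gamma+\gamma\phi\psi D$, so $y_H^+-\ell^+\le1$. Also $h^+-y_H^+\le h^+-\ell^+\le3\gamma\le1$. This proves the claim.

From then on, every isolated agent has $x_i>y_H+1\ge\ell+1$. Every other agent gives total weight at least $1/2$ to actions. All actions, and hence $m^+$, are at least $\ell+\psi(m-\ell)$. Therefore
\[
\ell^+-\ell\ge\min\{1,\ \psi(m-\ell)/2\}.
\]
As $\ell$ has a finite limit $\ell^\ast$, we get $m\to\ell^\ast$, and then $\bar x\to\ell^\ast$ by \eqref{e4}. Finally, $0\le x_i-\ell\le n(\bar x-\ell)\to0$ for every $i$.
\end{proof}

Let $r\in(0,1/20]$ be rational. A \emph{table of radius} $r$ consists of a nonempty finite set $S\subset\Q\cap[-r,r]$ and, for each $s\in S$, an integer $e(s)$ and rationals $f_-(s)\le f_+(s)$ in $[-r,r]$, such that
\begin{equation} \label{e7}
f_+(s)<f_-(s')\quad\text{whenever } s<s' .
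\end{equation}
We call $s$ a \emph{test} if $f_-(s)<f_+(s)$. A real number \emph{sees} the points within distance $1$ of it.

\begin{lem} \label{lem2}
For every table of radius $r$, there are a positive integer $K_0$ divisible by $4$ and a finite set $U\subset\Q$, each element of which is within $3r$ of $1$ or $-1$, with the following property. For every positive multiple $K$ of $K_0$, there are $\kappa>0$ and a list of at most $2K$ pairs $(v_l,\chi_l)$ such that:
\begin{enumerate}
\item[(i)] $K/4$ of the pairs equal $(1-5r,0)$, the others lie in $U\times\mathbb{Z}$, and $\sum_l\chi_l=0$.
\item[(ii)] Let $s\in S$ and $|\xi|,|\eta|\le\kappa$, with $\xi\ne0$ if $s$ is a test. Then $s+\xi$ sees exactly $K-1$ of the points $v_l+\chi_l\eta$. The mean of these points together with $s+\xi$ is
\begin{equation} \label{e8}
f_\pm(s)+\frac{\xi+e(s)\,\eta}{K},
\end{equation}
where $\pm$ is the sign of $\xi$ if $s$ is a test, and is irrelevant otherwise.
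\end{enumerate}
\end{lem}

\begin{proof}
Write $S=\{s_1<\dots<s_J\}$ and $u_j=(s_j+s_{j+1})/2$. A \emph{switch at} $u$ is the pair of points $u-1$, $u+1$. A number $z$ with $0<|z-u|<2$ sees exactly one of them, namely the right one if $z>u$ and the left one if $z<u$. We take $K_0$ so that all multiplicities below are integers and the points to be modified are available.

\textit{Step 1: the values $f_\pm$.} Place $K(f_+(s_j)-f_-(s_j))/2$ switches at each $s_j$, and $K(f_-(s_{j+1})-f_+(s_j))/2$ switches at each $u_j$. The latter number is positive by \eqref{e7}. In total there are $K\Lambda$ switches, where $\Lambda\le r$. Let $KE$ be the sum of their left points, so $|E|\le r(1+r)$. Add $K/4$ points at $1-5r$ and $K\lambda_\pm$ points at $\pm(1-2r)$, where
\begin{gather*}
\lambda_++\lambda_-=\tfrac34-\Lambda,\\
(1-2r)(\lambda_+-\lambda_-)=f_-(s_1)-\tfrac{1-5r}{4}-E .
\end{gather*}
Since $\lambda_++\lambda_-\ge0.7$ and $|\lambda_+-\lambda_-|<0.4$, the $\lambda_\pm$ are positive rationals, independent of $K$. A number just below $s_1$ sees $K$ points with sum $Kf_-(s_1)$, and each switch that it crosses adds $2$ to the sum. So, for small $\xi$ as in (ii), $s_i+\xi$ sees $K$ points with sum $Kf_\pm(s_i)$.

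\textit{Step 2: the agent's own term.} For each $j<J$, take two switches at $u_j$ and move their four points toward $0$ by $(s_{j+1}-s_j)/4$. This does not affect which points $s_i+\xi$ sees, and it changes their sum by
\[
\frac{s_J-s_i}{2}-\frac{s_i-s_1}{2}=\frac{s_1+s_J}{2}-s_i .
\]
Delete one point at $1-2r$. Now $s_i+\xi$ sees $K-1$ points, whose sum is $Kf_\pm(s_i)-s_i+d$. Here $d=(s_1+s_J)/2-1+2r$ does not depend on $i$, and $|d|\le1$. To cancel $d$, shift $\lceil2/r\rceil$ of the points at $1-2r$ by $-d/\lceil2/r\rceil$ each. They move by at most $r/2$, so they are still always seen.

\textit{Step 3: the values $e$.} Give $\chi=e(s_1)$ to one point at $1-2r$. For each $j<J$, give $\chi=e(s_{j+1})-e(s_j)$ to the right point of one switch at $u_j$. Add one point at $1+2r$, which is never seen, with $\chi=-e(s_J)$. All other points get $\chi=0$. These values sum to $0$, and those of the points seen from $s_i+\xi$ sum to $e(s_i)$.

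The only points at distance exactly $1$ from $s_i$ belong to switches at $s_i$, and they have $\chi=0$. Hence a small $\eta$ does not affect which points are seen, and \eqref{e8} follows. There are $K(1+\Lambda)\le2K$ points, and the set of their locations does not depend on $K$.
\end{proof}

We will use five groups of processors. Groups $1$, $2$, $3$ hold the counters, and groups $4$, $5$ sustain the clock. In the next lemma, $M$ is the motion of the norm, $X^j$ is that of group $j$, and $g^j$ is that of the $K/4$ relays which correspond to the point $1-5r$.

\begin{lem} \label{lem3}
Let $\delta>0$ be rational. There are $p\ge8$ and $p$-periodic rational sequences $M_\tau$, $X^j_\tau$, $g^j_\tau$, $j=1,\dots,5$, with $X^j=g^j=0$ for $j\le3$, such that, for $\tau$ ranging over $\{0,\dots,p-1\}$ and for every $j$:
\begin{enumerate}
\item[(i)] $M_{\tau+1}=\psi M_\tau+\phi\delta\sum_{j}(X^j_\tau+g^j_\tau/4)$.
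\item[(ii)] Each of $M_\tau$, $X^j_\tau-\psi M_\tau$ and $g^j_\tau-\psi M_\tau$ takes $p$ distinct values.
\item[(iii)] As functions of $\tau$,
\begin{align*}
g^j_{\tau+1}-\psi M_\tau&\sim g^j_\tau-\psi M_\tau,\\
X^j_{\tau+1}-\psi M_\tau-\tfrac{\phi}{4}g^j_\tau&\sim X^j_\tau-\psi M_\tau .
\end{align*}
\item[(iv)] $M_\tau$ has a strict minimum, and $\phi X^5_\tau+\psi M_\tau$ a strict maximum, at $\tau=0$.
\end{enumerate}
The sequences can be taken arbitrarily small in absolute value.
\end{lem}

\begin{proof}
Let $\theta=2\pi/p$ with $p$ large, and $\zeta=\exp(\mathrm{i}\theta)$. We first seek real sequences of the form
\[
(M_\tau,X^j_\tau,g^j_\tau)=\operatorname{Re}\big[C\zeta^\tau(1,\Xi_j,G_j)\big],\quad j=4,5 .
\]
For $a>0$, put $G(a)=\psi(1-a)/(\zeta-a)$. Then $|G|\le\psi$, $G\ne\psi$, and $\zeta G-\psi=a(G-\psi)$. So any $G_j=G(a)$ gives the first relation in (iii). Next,
\begin{gather*}
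\zeta\Xi-\psi-\tfrac{\phi}{4}G=(1+R)(\Xi-\psi),\\
\text{where}\quad R=\frac{(\zeta-1)\Xi-\phi G/4}{\Xi-\psi}.
\end{gather*}
So the second relation holds whenever $R$ is real and $|R|<1$.

We claim the following. Let $A$ be real with $|A|\ge10$, and let $\theta$ be small enough in terms of $A$ and $\phi$. Then, for every continuous $\Xi(a)$ with $|\Xi(a)-A|\le1$, some $a\in[1-\theta,1+\theta]$ makes $R$ real with $|R|<1$.

Indeed, $|R|\le(\theta(|A|+1)+1/4)/8<1$. The arguments of $\Xi$ and $\Xi-\psi$ differ from that of $A$ by at most $\arcsin(1/5)<\pi/12$. At $a=1$ we have $G=0$ and $\arg(\zeta-1)=(\pi+\theta)/2$, so $\operatorname{Im}R>0$. At $a=1\pm\theta$, where $\pm$ is the sign of $A$, the numerator of $R$ tends to $-\phi\psi(1\pm\mathrm{i})/8$ as $\theta\to0$. Hence $\arg R$ is within $\pi/12+o(1)$ of $-3\pi/4$ if $A>0$, and of $-\pi/4$ if $A<0$. In both cases $\operatorname{Im}R<0$, and the intermediate value theorem proves the claim.

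Apply the claim first to the constant $\Xi_5=A=-10/\phi$, which yields $G_5$. Apply it next to
\[
\Xi_4(a)=\frac{\zeta-\psi}{\phi\delta}-\Xi_5-\frac{G_5+G(a)}{4},
\]
which is within $1$ of $A=1/\delta+10/\phi$ for small $\theta$. This yields $\Xi_4$ and $G_4$ for which (i) and (iii) hold. For $j\le3$, (iii) is trivial.

The numbers $1$, $\Xi_j-\psi$ and $G_j-\psi$ are nonzero, so (ii) holds for every $C$ outside finitely many lines. We have $\phi X^5+\psi M=-(10-\psi)M$, so a shift of $\tau$ gives (iv). Now (ii)--(iv) amount to finitely many strict inequalities. We may therefore replace $M$, $g^4$, $g^5$, $X^5$ by nearby rational sequences and redefine $X^4$ by (i). Finally, all four properties are preserved when the sequences are multiplied by a positive rational.
\end{proof}

The next lemma describes the modulations $\mu$ of the norm and $Z^j$ of the processors that execute one instruction in one period. The counters are tested at $\tau=0$, and the norm encodes the whole instruction at $\tau=3$. Two pulses of group~$5$ then replace the instruction by the next state.

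\begin{lem} \label{lem4}
Fix a counter machine, a rational $\delta\in(0,\psi)$, and $p\ge8$. There are rationals $\mu_\tau(\iota)$ and $Z^j_\tau(\iota)$, defined for $0\le\tau\le p$, $1\le j\le5$ and all instructions $\iota=(q,\sigma)$, such that:
\begin{enumerate}
\item[(i)] $\mu_{\tau+1}=\psi\mu_\tau+\phi\delta\sum_jZ^j_\tau$ for $\tau<p$.
\item[(ii)] $\mu_0=q$ and $\mu_p=q'(\iota)$. For $\tau\in\{0,p\}$, we have $Z^5_\tau=-\mu_\tau/\phi$ and $Z^j_\tau=0$ for $j\le4$.
\item[(iii)] $Z^j_1=\beta_j\sigma_j$ for $j\le3$, with constants $\beta_j\in(0,\psi)$.
\item[(iv)] For all $\tau<p$ and $j$, except when $\tau=0$ and $j\le3$,
\[
Z^j_{\tau+1}-\psi\mu_\tau\sim Z^j_\tau-\psi\mu_\tau\quad\text{as functions of }\iota .
\]
\item[(v)] $\mu_3$ is injective, and $Z^j_3=0$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\omega=\phi\delta$, and let $\beta,\lambda>0$ be small rationals. Define $\mu$ by (i) and $\mu_0=q$, with
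\begin{gather*}
Z^j_1=2^{j-1}\beta\sigma_j,\qquad Z^j_2=2^{j-1}\beta^2\sigma_j\qquad(j\le3),\\
Z^5_0=-q/\phi,\qquad Z^5_4=-(\psi^2\mu_3+\lambda q')/\omega,\\
Z^5_6=(\psi^{7-p}+\psi^2\lambda)q'/\omega,\qquad Z^5_p=-q'/\phi,
\end{gather*}
and all other $Z^j_\tau$ equal to zero. Writing $b=\sigma_1+2\sigma_2+4\sigma_3$, we obtain
\begin{gather*}
\mu_1=(\psi-\delta)q,\qquad \mu_2=\psi\mu_1+\omega\beta b,\\
\mu_3=\psi\mu_2+\omega\beta^2b,\qquad \mu_4=\psi\mu_3,\\
\mu_5=-\lambda q',\qquad \mu_6=-\psi\lambda q',
\end{gather*}
and $\mu_\tau=\psi^{\tau-p}q'$ for $7\le\tau\le p$. This gives (i) and (ii). For small $\beta$, (iii) holds, $\mu_2$ and $\mu_3$ are injective, and distinct values of $\mu_2$ differ by at least $\omega\beta$. In particular (v) holds.

Property (iv) is trivial when $Z^j_\tau=Z^j_{\tau+1}=0$. Let $j\le3$ and let $\beta$ be small. For $\tau=1$, both sides are ordered lexicographically by $(-q,\sigma_j)$. For $\tau=2$, both are ordered as $-\mu_2$, because $4\beta^2<\psi\omega\beta$.

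Now fix $\beta$ and let $j=5$. For $\tau=0$, both sides are negative multiples of $q$. For $\tau\in\{3,4\}$, both are ordered as $-\mu_3$ once $\lambda$ is small, since $\mu_3$ is injective. For $\tau\in\{5,6\}$, both are positive multiples of $q'$. For $\tau=p-1$, both are negative multiples of $q'$.
\end{proof}

\subsection{Construction of the Population}

Fix a counter machine, and set
\begin{gather*}
L=\frac{25}{\psi},\qquad L_j=L+4(j-3),\qquad L_{j,\pm}=\frac{L_j\pm1}{\phi},\\
r=\frac{\phi\psi}{120},\qquad r'=\frac{6r}{\phi}=\frac{\psi}{20},\\
\gamma_0=\frac{\phi^3\psi}{100},\qquad \delta=\frac{\psi\gamma_0}{160}.
\end{gather*}
The remaining parameters are chosen in the order in which they appear.

\textit{Nominal motion.} Take the sequences of Lemma~\ref{lem3}, bounded by $r/4$ in absolute value, and then those of Lemma~\ref{lem4}. For a \emph{phase} $0\le\tau\le p$ and an instruction $\iota$, put
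\[
\hat m_\tau=M_\tau+\alpha\mu_\tau(\iota),\qquad \hat x^j_\tau=X^j_\tau+\alpha Z^j_\tau(\iota).
\]
We fix a rational $\alpha\in(0,r/12]$ so small that:
\begin{enumerate}
\item[(a)] $|\hat m_\tau|\le r/3$ and $|\hat x^j_\tau|\le r/3$ always hold;
\item[(b)] the strict inequalities between different phases given by Lemma~\ref{lem3}(ii)--(iv) remain true when $M$, $X^j$ are replaced by $\hat m$, $\hat x^j$, whichever instructions are used on the two sides.
\end{enumerate}
Let $m^\ast=M_0+\alpha$, $x^\ast=L_5+X^5_0-\alpha/\phi$, and $y^\ast=\phi x^\ast+\psi m^\ast$. For $0\le\tau<p$ we have
\begin{equation} \label{e9}
\hat m_\tau\ge m^\ast,\qquad \phi(L_5+\hat x^5_\tau)+\psi\hat m_\tau\le y^\ast .
\end{equation}
Both are equalities if $(\tau,q)=(0,1)$, and both are strict otherwise. Indeed, at $\tau=0$ the left-hand sides equal $m^\ast+\alpha(q-1)$ and $y^\ast-\alpha\phi(q-1)$, and (b) covers the other phases.

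\textit{Tables for the processors.} For $j=1,\dots,5$, let $\T_j$ contain, for all $\tau<p$ and $\iota$, the entry
\begin{equation} \label{e10}
s=\hat x^j_\tau-\psi\hat m_\tau,\qquad f=\hat x^j_{\tau+1}-\psi\hat m_\tau-\tfrac{\phi}{4}g^j_\tau .
\end{equation}
If $\tau=0$ and $j\le3$, then $f=s+\alpha\beta_j\sigma_j$, and we make $s$ a test with $f_-(s)=s$ and $f_+(s)=s+\alpha\beta_j$. In all other cases, $f_-(s)=f_+(s)=f$. We put $e(s)=e_j(\iota)$ if $\tau=3$ and $e(s)=0$ otherwise, where
\[
e_4:=-(e_1+e_2+e_3),\qquad e_5:=0 .
\]

This is a well-defined table of radius $r$. The bounds follow from (a). By (b), entries of different phases have different $s$ and satisfy \eqref{e7}. Within one phase, Lemma~\ref{lem4}(iv) shows that $f$ is a strictly increasing function of $s$, except at the tests. Distinct tests are at least $\alpha\psi>\alpha\beta_j$ apart, so they satisfy \eqref{e7} too. At $\tau=3$, the value $s$ determines $\iota$ by Lemma~\ref{lem4}(v), so $e(s)$ is well defined. Let $U_j$ be the set given by Lemma~\ref{lem2} for $\T_j$.

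\textit{Tables for the relays.} We define tables $\T_{j,\pm}$ without tests and with $e=0$. For all $\tau<p$, all $\iota$, and all $v\in U_j$ within $3r$ of $\pm1$, the table $\T_{j,\pm}$ contains the entry
\begin{equation} \label{e11}
s=f=(v\mp1)/\phi-\psi\hat m_\tau .
\end{equation}
In addition, $\T_{j,+}$ contains the entries
\begin{equation} \label{e12}
\begin{aligned}
s&=-5r/\phi+g^j_\tau-\psi\hat m_\tau,\\
f&=-5r/\phi+g^j_{\tau+1}-\psi\hat m_\tau .
\end{aligned}
\end{equation}
The entries \eqref{e12} satisfy \eqref{e7} across phases by (b), and within a phase because $f-s$ is constant there. All numbers in \eqref{e12} are smaller than $-4r/\phi$, and all those in \eqref{e11} are larger. Hence $\T_{j,\pm}$ is a table of radius $r'$.

None of the fifteen tables depends on $K$. We now let $K$ be any common multiple of their constants $K_0$ such that $n:=K/\delta$ and $\gamma_0n$ are integers, and we take the fifteen lists of Lemma~\ref{lem2}.

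\textit{The agents.} For a phase $\tau$, an instruction $\iota$, counter values $\mathbf{c}$ and a scale $\eta>0$, put
\begin{gather*}
\xi_j=(c_j-\tfrac12)\eta\quad(j\le3),\\
\xi_4=-(\xi_1+\xi_2+\xi_3),\qquad \xi_5=0 .
\end{gather*}
Let $\mathbf{w}(\tau,\iota,\mathbf{c},\eta)$ be the state with norm $\hat m_\tau$ and the following opinions.
\begin{itemize}
\item \emph{Processors}: for each $j$, a group of $K$ agents at $L_j+\hat x^j_\tau+\xi_j$.
\item \emph{Relays}: for each pair $(v,\chi)$ in the list of $\T_j$, one agent at $(L_j+v+\chi\eta)/\phi$. The $K/4$ relays with $v=1-5r$ are called \emph{gates} and are displaced further by $g^j_\tau$. A relay is \emph{assigned} to $\T_{j,\pm}$ according to the sign of $v$.
\item \emph{Anchors}: for each pair $(v,\chi)$ in the list of $\T_{j,\pm}$, one agent at $(L_{j,\pm}+v)/\phi$.
\item One \emph{monitor} at $y^\ast+1$, and $K$ \emph{guards} at $x^\ast+2/\phi$.
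\item A \emph{counterweight} $\Bs$ of $\gamma_0n$ agents at a point $x_B$ defined below.
\item A \emph{majority} $\Hs$, formed by the remaining $N$ agents, at $h=M_0+\alpha/2-1/\psi$.
\end{itemize}
There are at most $5K+10K+20K+K+1\le37\delta n$ agents outside $\Hs\cup\Bs$. Let $W$ be the sum of their opinions with the variable terms $\hat x^j_\tau$, $\xi_j$, $\chi\eta$, $g^j_\tau$ omitted, and define $x_B$ by
\begin{equation} \label{e13}
Nh+\gamma_0n\,x_B+W=0 .
\end{equation}
Since $\sum_j\xi_j=0$ and the values $\chi$ of each list sum to zero, the mean opinion is
\begin{equation} \label{e14}
\bar x=\delta\sum_{j}\big(\hat x^j_\tau+g^j_\tau/4\big).
\end{equation}
In particular, it depends on neither $\mathbf{c}$ nor $\eta$.

We record some estimates. First,
\[
\gamma:=\frac{n-N+1}{n}\le\gamma_0+38\delta\le\gamma_0\Big(1+\frac\psi4\Big)\le\frac{\psi}{80}.
\]
Next, $h<0$ and $\psi|h|$ differs from $1$ by at most $\psi/100$. Each term of $W$ lies in $(0,\phi^{-2}(L+11)]$, so $0<W/n\le37\cdot36\,\delta/(\phi^2\psi)\le0.1$. Thus \eqref{e13} gives $\gamma_0x_B\ge0.98\cdot0.99-0.1>1/2$ and $\gamma_0(x_B-h)\le|h|$. With $D:=x_B-h$, we conclude that
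\begin{equation} \label{e15}
x_B\ge\frac{2L}{\phi^3},\qquad D\le\frac{1+\psi/100}{\psi\gamma_0}\le\frac{101}{\phi^3\psi^2},
\end{equation}
and consequently
\begin{equation} \label{e16}
\gamma(3+\phi\psi D)\le\frac{\psi}{20}+(1-\psi)\Big(1+\frac\psi2\Big)\le1 .
\end{equation}

The following lemma rules out unintended interactions.

\begin{lem} \label{lem5}
Let $\tau<p$, and suppose that all $|\xi_j|$ and $|\chi|\eta/\phi$ are at most $r$. In the state $\mathbf{w}(\tau,\iota,\mathbf{c},\eta)$, all entries lie in $[h,x_B]$, and:
\begin{enumerate}
\item[(i)] A processor of group $j$ can hear only relays from the list of $\T_j$. A relay assigned to $\T_{j,\pm}$ can hear only anchors from the list of $\T_{j,\pm}$.
\item[(ii)] Anchors, guards and members of $\Hs\cup\Bs$ are isolated.
\item[(iii)] The monitor keeps its opinion, and it is isolated if and only if $(\tau,q)\ne(0,1)$.
\end{enumerate}
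\end{lem}

\begin{proof}
Let $I=[L-11,L+11]$. The opinions of processors, relays and anchors lie in $I$, $\phi^{-1}I$ and $\phi^{-2}I$, respectively. Since $\psi L=25$, these intervals are at least $3$ apart. The guards lie above the processors and below $L+9+2/\phi$, hence at least $3$ below $\phi^{-1}I$. The monitor lies between $0$ and $\phi(L+9)+2\le L-14$. So opinions, and therefore actions, increase strictly along the sequence: majority, monitor, processor groups $1$ to $5$, guards, relays, anchors, counterweight. The norm satisfies $|m|\le r/3$, so it lies in $[h,x_B]$, and every probe is within $r/3$ of the corresponding opinion.

The smallest action is that of $\Hs$. By \eqref{e9}, it exceeds $h$ by $\psi(m-h)\ge1+\psi\alpha/2$, so $\Hs$ is isolated. The largest action is that of $\Bs$. It lies $\psi(x_B-m)>1$ below $x_B$, so $\Bs$ is isolated.

The monitor hears the actions in $[y^\ast,y^\ast+2]$, and the action of the guards is $y^\ast+2+\psi(m-m^\ast)$. By \eqref{e9} and the ordering above, the monitor hears nobody if $(\tau,q)\ne(0,1)$. If $(\tau,q)=(0,1)$, it hears exactly $K$ actions equal to $y^\ast$ and $K$ actions equal to $y^\ast+2$, and it stays at $y^\ast+1$. This proves (iii).

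All remaining agents have probes in $[L-12,\phi^{-2}(L+11)+1]$. They do not hear $\Bs$, whose signal is at least $2L\phi^{-2}$. Nor do they hear the majority, the monitor, processors or guards, whose signals are at most $\phi(L+9)+2\le L-14$. The signals of relays lie in $I$, and those of anchors lie in $\phi^{-1}I$. Hence anchors are isolated, relays can hear only anchors, and processors and guards can hear only relays.

The signals from the list of $\T_j$ are within $1+4r$ of $L_j$, and the probe of group $j$ is within $2r$ of $L_j$. Since the $L_j$ are $4$ apart, processors hear no other list. The probe of a guard is at least $L_5+2/\phi-r$. As $2/\phi\ge2+2\psi>2+5r$, guards are isolated. Finally, the signals from the list of $\T_{j,\pm}$ are within $1+3r'$ of $L_{j,\pm}$, and the probes of the relays assigned to it are within $2r'$ of $L_{j,\pm}$. These ten centers are at least $2/\phi>2+5r'$ apart, so relays hear no other list.
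\end{proof}

\subsection{Main Undecidability Results}

Choose a rational $\eta_0>0$ such that $3\eta_0$ and all $|\chi|\eta_0/\phi$ are at most $r$ and at most each of the fifteen constants $\kappa$. For an input $k$, put
\[
\eta(t)=\frac{\eta_0}{k\,K^{t}} .
\]
Let $\iota_\nu$ and $\mathbf{c}_\nu$ be the instruction and the counter values of the machine after $\nu$ steps on input $k$. The next proposition shows that the simulation is exact.

\begin{prop} \label{prop1}
Consider the trajectory from $\mathbf{w}(0,\iota_0,\mathbf{c}_0,\eta(0))$. If the machine has not halted after $\nu$ steps, then, for $0\le\tau\le p$ and $t=\nu p+\tau$, the state at time $t$ is $\mathbf{w}(\tau,\iota_\nu,\mathbf{c},\eta(t))$, where $\mathbf{c}=\mathbf{c}_\nu$ for $\tau\le3$ and $\mathbf{c}=\mathbf{c}_{\nu+1}$ for $\tau\ge4$.
\end{prop}

\begin{proof}
We use induction on $t$. By Lemma~\ref{lem4}(ii) and the periodicity of the clock, the state at phase $p$ of $\iota_\nu$ is the state at phase $0$ of $\iota_{\nu+1}$, unless the machine has just halted. It therefore suffices to pass from phase $\tau<p$ to phase $\tau+1$.

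For $j\le3$ we have $|c_j-\frac12|\le k+t$, so $|\xi_j|\le\eta_0(1+t)K^{-t}\le\eta_0$. Hence $|\xi_4|\le3\eta_0$, and Lemmas~\ref{lem2} and~\ref{lem5} apply. In particular, only processors and relays move.

\textit{Norm.} By \eqref{e4}, \eqref{e14}, Lemma~\ref{lem3}(i) and Lemma~\ref{lem4}(i), we have $m^+=\hat m_{\tau+1}$.

\textit{Relays.} The probe of a relay is $L_{j,\pm}+s+\chi\eta/\phi$, with $s$ given by \eqref{e12} for a gate and by \eqref{e11} otherwise. The signals of its anchors are the points $L_{j,\pm}+v_l$. We apply Lemma~\ref{lem2}(ii) with $(\xi,\eta)$ replaced by $(\chi\eta/\phi,0)$. By \eqref{e5}, the new opinion is
\[
\psi\hat m_\tau+L_{j,\pm}+f+\frac{\chi\eta}{\phi K}.
\]
This equals $(L_j+v+\chi\eta/K)/\phi$, plus $g^j_{\tau+1}$ for a gate, as required.

\textit{Processors.} The probe of group $j$ is $L_j+s+\xi_j$, with $s$ given by \eqref{e10}. The signals of its relays are the points $L_j+v_l+\chi_l\eta$, except that those of the gates are shifted by $\phi g^j_\tau$. Since $|g^j_\tau|\le r/4$, the $K/4$ gates are still heard, and their shift adds $\phi g^j_\tau/4$ to the mean \eqref{e8}. If $s$ is a test, then $\xi_j=(c_j-\frac12)\eta$ is nonzero, and it is positive exactly when $\sigma_j=1$. So in all cases $f_\pm(s)$ is the value $f$ of \eqref{e10} for the instruction $\iota_\nu$. By \eqref{e5}, the new opinion is
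\[
L_j+\hat x^j_{\tau+1}+\frac{\xi_j+e(s)\eta}{K}.
\]
For $j\le3$, the last term equals $(c_j+e(s)-\frac12)\,\eta(t+1)$. Thus counter $j$ changes by $e_j(\iota_\nu)$ when $\tau=3$ and is unchanged otherwise. The choice of $e_4$ and $e_5$ preserves the formulas for $\xi_4$ and $\xi_5$.
\end{proof}

We now return to opinions in $[0,1]$ and state the main result.

\begin{thm} \label{thm2}
Let $\phi\in(0,1)$ and
\begin{equation} \label{e17}
0<\epsilon\le\frac{\phi^3(1-\phi)^2}{101}
\end{equation}
be rational, and fix a counter machine. There is an integer $n_0$ such that, for every positive multiple $n$ of $n_0$, there are $\mathbf{w}^0,\mathbf{w}^1\in\Q^{n+1}$ with the following property. For every $k\in\mathbb{Z}_{>0}$, the state $\mathbf{w}^0+\mathbf{w}^1/k$ lies in $[0,1]^{n+1}$, and the trajectory of \eqref{e1}--\eqref{e3} from this state satisfies:
\begin{enumerate}
\item[(i)] If the machine halts on input $k$, the trajectory reaches consensus.
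\item[(ii)] If the machine does not halt on input $k$, the trajectory does not converge, and $\Theta(t)\ne\emptyset$ for all $t$.
\item[(iii)] The trajectory stabilizes if and only if the machine enters the marked state finitely often on input $k$.
\end{enumerate}
\end{thm}

\begin{proof}
The admissible values of $n=K/\delta$ are the multiples of a fixed integer. In the initial state of Proposition~\ref{prop1}, we have $\iota_0=(2,(1,0,0))$, $\eta=\eta_0/k$, $\xi_1=\eta_0-\eta_0/(2k)$ and $\xi_2=\xi_3=-\eta_0/(2k)$. So this state is an affine function of $1/k$ with rational coefficients. Its entries lie in $[h,h+D]$. By \eqref{e15} and \eqref{e17}, the map $z\mapsto\epsilon(z-h)$ sends them into $[0,1]$, and it turns the threshold $1$ into $\epsilon$. It remains to verify (i)--(iii) before this rescaling.

\textbf{Case 1: the machine halts.} Suppose that it does so after $\nu+1$ steps. At time $(\nu+1)p$, Proposition~\ref{prop1} and Lemma~\ref{lem4}(ii) give $m=M_0$. The majority is still at $h=\ell$, and
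\[
y_H-h=\psi(M_0-h)=1-\psi\alpha/2\in[0,1].
\]
So \eqref{e6} holds, and Lemma~\ref{lem1} with \eqref{e16} yields consensus. Then $\Theta(t)$ is eventually empty. The run of the machine is finite, so (iii) holds as well.

\textbf{Case 2: the machine does not halt.} Proposition~\ref{prop1} then describes the whole trajectory. The norm takes finitely many values, and consecutive values differ by (b). Hence $y_{\mathrm{avg}}(t)$ has no limit. Processors and relays always have $K-1>0$ neighbors. By Lemma~\ref{lem5}, $\Theta(t)$ consists of the anchors, the guards, $\Hs$, $\Bs$ and the monitor, except that the monitor is missing at those times $\nu p$ at which the machine is in the marked state. This proves (ii) and (iii).
\end{proof}

\begin{cor} \label{cor1}
Let $\phi\in(0,1)$ and $\epsilon$ be rational and satisfy \eqref{e17}. There is a fixed $n$ such that the following statements hold for the model \eqref{e1}--\eqref{e3}, with rational initial opinions and actions as input.
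\begin{enumerate}
\item[(i)] Deciding consensus is $\Sigma^0_1$-complete, and convergence is undecidable. Both problems remain undecidable under the promise that the trajectory stabilizes.
\item[(ii)] Deciding stabilization is $\Sigma^0_2$-complete.
\item[(iii)] No total computable function of the input bounds the stabilization time $T$ of the trajectories that reach consensus.
\end{enumerate}
\end{cor}

\begin{proof}
Take the machines of Theorem~\ref{thm1} for a $\Sigma^0_1$-complete set $\mathcal{A}_1$ and a $\Sigma^0_2$-complete set $\mathcal{A}_2$, and apply Theorem~\ref{thm2} to both with a common $n$. In the first family, every trajectory stabilizes, and both consensus and convergence are equivalent to $k\in\mathcal{A}_1$. In the second family, stabilization is equivalent to $k\in\mathcal{A}_2$. This gives the hardness statements.

Trajectories with rational data can be computed exactly, so stabilization is a $\Sigma^0_2$ property by its definition. If the spread is at most $\epsilon$ at some time, no agent is isolated afterwards, and consensus follows from \cite[Proposition~2 and Theorem~2]{src}, or from the last paragraph of the proof of Lemma~\ref{lem1}. Conversely, consensus brings the spread below $\epsilon$. Hence consensus is a $\Sigma^0_1$ property.

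For (iii), suppose that such a bound exists. In the first family, $k\in\mathcal{A}_1$ would then hold exactly when $\Theta(t)$ is empty at the time given by the bound, and $\mathcal{A}_1$ would be decidable.
\end{proof}

\begin{rem}
\upshape The range of $\phi$ cannot be enlarged. For $\phi=1$, the model is the HK model from $t=1$ on, and it stops in finite time \cite{bbcn,mt}. For $\phi=0$, consensus occurs exactly when $|x_i(1)-y_{\mathrm{avg}}(0)|\le\epsilon$ for all $i$ \cite[Lemma~4]{src}. Thus, for a fixed rational $\phi\in[0,1]$, with $n$, a rational $\epsilon$ and rational initial data as input, consensus is decidable if and only if $\phi\in\{0,1\}$.
\end{rem}

\begin{rem}
\upshape Theorem~3 of \cite{src} applies to every trajectory of the first family in Corollary~\ref{cor1}, yet no algorithm can tell which of its two cases occurs. Theorem~\ref{thm2}(ii) is consistent with the clustering case there, which asserts that the followers approach the convex hull of the leaders and not that they have limits.
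\end{rem}

\begin{rem}
\upshape The construction relies on exact relations between the initial opinions, and its initial actions are those prescribed by \eqref{e4}. It does not cover the initialization used in the simulations of \cite{scs,src}, where opinions are uniformly random and $y_i(0)=x_i(0)$. In particular, it does not exclude a simple consensus threshold for that initialization.
\end{rem}

\section{Conclusions and Future Work} \label{sec5}

We have shown that the opinion--action coevolution model simulates arbitrary counter machines for every rational $\phi\in(0,1)$ and every rational $\epsilon$ satisfying \eqref{e17}. In this range, and for a suitable fixed population size, no computable condition on the initial data is both necessary and sufficient for consensus, for convergence, or for stabilization. A general theory of the model must therefore rely on sufficient conditions, such as Lemma~\ref{lem1}, or on restricted classes of initial data. It remains open whether undecidability persists when initial actions equal initial opinions, and whether unbounded computation is possible on an open set of initial states. It would also be of interest to find the smallest $n$ and the largest $\epsilon$ for which consensus is undecidable.

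\begin{thebibliography}{99}

\bibitem{hk} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: Models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.

\bibitem{bbcn} A. Bhattacharyya, M. Braverman, B. Chazelle, and H.~L. Nguyen, ``On the convergence of the Hegselmann--Krause system,'' in \emph{Proc. 4th Innovations in Theoretical Computer Science Conf.}, 2013, pp.~61--66.

\bibitem{mt} S. Mohajer and B. Touri, ``On convergence rate of scalar Hegselmann--Krause dynamics,'' in \emph{Proc. American Control Conf.}, 2013, pp.~206--210.

\bibitem{survey} C. Bernardo, C. Altafini, A. Proskurnikov, and F. Vasca, ``Bounded confidence opinion dynamics: A survey,'' \emph{Automatica}, vol.~159, 111302, 2024.

\bibitem{how1} P. Hegarty, D. Ognissanti, and E. Wedin, ``Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann--Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo,'' arXiv:2610.03229, 2026.

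\bibitem{et} S.~R. Etesami and B. Touri, ``Heterogeneous Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783, 2026.

\bibitem{how2} P. Hegarty, D. Ognissanti, and E. Wedin, ``Non-convergence in heterogeneous Hegselmann--Krause dynamics: The bounded influence model,'' arXiv:2610.37246, 2026.

\bibitem{luo} G.~J. Luo, ``Existence of persistently oscillatory solutions for a class of bounded confidence models,'' arXiv:2612.25163, 2026.

\bibitem{scs} C. Song, V. Cvetkovic, and R. Su, ``Why do opinions and actions diverge? A dynamic framework to explore the impact of subjective norms,'' arXiv:2503.17768, 2025.

\bibitem{src} C. Song, A. Fontan, R. Su, J.~M. Hendrickx, V. Cvetkovic, and K.~H. Johansson, ``On the convergence of an opinion--action coevolution model with bounded confidence,'' arXiv:2604.06140, 2026.

\bibitem{kcg} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~132, pp.~113--128, 1994.

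\bibitem{bbkpt} V.~D. Blondel, O. Bournez, P. Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~255, pp.~687--696, 2001.

\bibitem{chazelle} B. Chazelle, ``Diffusive influence systems,'' \emph{SIAM J. Comput.}, vol.~44, no.~5, pp.~1403--1442, 2015.

\bibitem{clpt} D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, ``Convergence of opinion diffusion is PSPACE-complete,'' in \emph{Proc. AAAI Conf. Artificial Intelligence}, 2020, arXiv:1912.09864.

\bibitem{minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{soare} R.~I. Soare, \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}

\end{document}
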